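# Minority Takeover Beyond Random Graphs: Majority Reversal on All Large Sparse Connected Graphs and Consensus on Strong Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cavity computations and experiments of Jankola, Behrens, Koller and Zdeborová indicate that a well-placed minority can take over a random regular graph under synchronous majority dynamics. We ask whether a better-designed network could protect the majority. We prove that every connected graph with average degree at most $d$ and at least $\exp(C\log^2 d)$ nodes has a configuration of magnetization at most $-c/\sqrt d$ that moves in one step to magnetization at least $c/\sqrt d$. Hence no such graph preserves all majorities of this margin in the long run. The order $1/\sqrt d$ is optimal.

On strong expanders the minority wins outright. Suppose a $d$-regular graph has at least $\exp(C\log^3 d)$ nodes and all its nontrivial eigenvalues are at most $\varepsilon_0d$ in absolute value. Then some configuration of magnetization at most $-c/\sqrt d$ reaches $+1$ consensus within $2+\log_2n$ steps. The constants $c,C,\varepsilon_0$ are absolute, and nothing is assumed about short cycles.

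## 1 Introduction

Consider a finite simple graph $G=(V,E)$ on $n$ nodes, none of them isolated. A configuration $\mathbf x\in\{\pm1\}^V$ has magnetization $m(\mathbf x)=\frac1n\sum_vx_v$. In one step of *majority dynamics*, all nodes simultaneously adopt the majority value of their neighbors, keeping their own value at a tie. Let $N(v)$ consist of the neighbors of $v$, together with $v$ itself when its degree is even. Then $D_v=|N(v)|$ is odd, $j\in N(v)$ if and only if $v\in N(j)$, and the update is
$$F(\mathbf x)_v=\operatorname{sign}\sum_{j\in N(v)}x_j. \tag{1}$$

Jankola, Behrens, Koller and Zdeborová [7] study the smallest magnetization from which $+1$ consensus can be reached. For random $d$-regular graphs with $d\ge4$ they predict that it is negative, and they find such initializations numerically. Their analysis relies on the graph being locally a tree, and they leave the performance of their algorithm on other graphs open. Their finding raises a design question:

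> *Can a sparse network be wired so that no minority overturns the majority? If not, what is the smallest margin that it can protect?*

We answer it up to a constant factor. The constants $c,C,\varepsilon_0>0$ in the following statements are absolute.

**Theorem 1.** *Let $d\ge2$, and let $G$ be a connected graph with average degree at most $d$ and $n\ge\exp(C\log^2d)$ nodes. Then there is a configuration $\mathbf x$ with*
$$m(\mathbf x)\le-\frac c{\sqrt d}\qquad\text{and}\qquad m(F(\mathbf x))\ge\frac c{\sqrt d}.$$

Neither hypothesis can simply be dropped. A perfect matching conserves magnetization, and a complete graph of odd order computes the majority exactly.

For the long run, define the *protected margin* $\mu(G)$ as the infimum of all $\mu>0$ such that $m(\mathbf x)\ge\mu$ implies $m(F^p(\mathbf x))>0$ for all large $p$.

**Corollary 2.** *Every graph as in Theorem 1 has $\mu(G)\ge c/\sqrt d$. For each fixed integer $d\ge3$, a random $d$-regular graph has $\mu(G)\le9/\sqrt d$ with probability tending to one.*

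Thus, up to a constant factor, random regular graphs are the most robust large connected networks of their density. This is an analogue for majority dynamics of the Alon–Boppana bound.

For a regular graph, let $\lambda(G)$ be the norm of the adjacency matrix restricted to vectors of sum zero.

**Theorem 3.** *Let $G$ be $d$-regular, $d\ge2$, with $\lambda(G)\le\varepsilon_0d$ and $n\ge\exp(C\log^3d)$. Then some configuration with $m(\mathbf x)\le-c/\sqrt d$ reaches $+1$ consensus within $2+\log_2n$ steps.*

The spectral hypothesis forces $d$ to be large. Together with Lemma 7 below, the theorem places the smallest magnetization that eventually leads to $+1$ consensus between $-3(\lambda(G)+1)/d$ and $-c/\sqrt d$. For large fixed $d$ and $n\to\infty$, this magnetization is therefore $-\Theta(1/\sqrt d)$, both on random regular graphs and on all non-bipartite Ramanujan graphs.

Section 2 discusses earlier work. Section 3 introduces a family of skewed random initializations, and Section 4 fits them to a given graph. Section 5 proves Theorem 1 and Corollary 2, and Section 6 proves Theorem 3. Two analytic estimates are proved in the appendices.

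## 2 Related work

**Density classification.** Land and Belew [10] showed that no two-state one-dimensional cellular automaton determines the initial majority exactly. Mustafa and Pekeč [13] studied the graphs on which majority dynamics does so. Zehmakan [17] relaxed the task to a margin and asked which graphs succeed when the margin is small. Expanders protect margins of order $\lambda(G)/d$ [12, 17]; see also [6] for random regular graphs. The upper bound in Corollary 2 is this known argument. Our contribution is the matching lower bound for all large connected graphs.

**Monopolies and illusions.** Small winning sets are surveyed by Peleg [15], and Berger [3] built special graphs in which a bounded set takes over. Auletta et al. [1] show that on almost all graph topologies a minority can become a majority if the adversary also chooses the order of asynchronous updates.

Reversal in one step is closely related to the majority illusion of Lerman, Yan and Wu [11]. The results for general graphs that we know of give no macroscopic margin. Venema-Los, Christoff and Grossi [16] obtain a weak illusion, in which ties count, on every graph. An argument of Alon in [4] gives, on every connected graph, a labeling of sum at most $2$ that is positive on at least half of the closed neighborhoods.

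**Methods.** Making random choices and then responding to a quadratic function of them is an idea from the optimization of cubic forms [8]. Barak et al. [2] used it to gain order $1/\sqrt d$ in bounded-degree constraint problems. Our concave initialization is motivated by Kwapień's theorem [9] that the median of a convex function of a Gaussian vector is at most its mean, although we do not use that theorem. The iterated covariance expansion in Appendix A is standard in the Malliavin–Stein method [14].

## 3 Skewed initializations

On a regular graph, the sums in (1) have average proportional to $m(\mathbf x)$. A minority can therefore win only if their median exceeds their mean. We create this skew with concave quadratic functions of Gaussian variables.

The difficulty is precision. The gain at a node can be polynomially small in $d$, while truncating Gaussians to obtain spins is a perturbation of constant relative size. Condition (2) below makes every error term a small multiple of a matching gain term.

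**Notation.** Unnumbered $c,C$ are positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\operatorname{avg}$ for an average over nodes. Inequalities between vectors or matrices are entrywise.

**Systems.** Let $J$ be a finite set of *voters*. A *system* assigns to each $j\in J$ a nonnegative unit vector $z_j\in\mathbb R^J$ and a symmetric $J\times J$ matrix $U_j$ such that, for all $\alpha,\beta\in J$,
$$z_{j\alpha}z_{j\beta}\le U_{j\alpha\beta},\qquad \Big(\sum_\beta U_{j\alpha\beta}^2\Big)^{1/2}\le5z_{j\alpha}. \tag{2}$$

Let $g,h$ be independent standard Gaussian vectors in $\mathbb R^J$, let $\phi(u)=\tanh(20u)/20$, and let $t>0$ be small. Put
$$\xi_j=\phi(t\langle z_j,h\rangle),\qquad Y_j=t^2\langle z_j,g\rangle-t^3(g^\top U_jg-\operatorname{tr}U_j),\qquad w_j=\phi(Y_j)-\mathbb E\phi(Y_j).$$
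Fix deterministic biases with $|b_j|\le t^2$. Given $g$ and $h$, draw independent spins $x_j\in\{\pm1\}$ with
$$\mathbb E[x_j\mid g,h]=\xi_j+w_j+b_j. \tag{3}$$
Then $\mathbb Ex_j=b_j$. The term $w_j$ supplies the skew, and $\xi_j$ is smoothing noise.

A *committee* is a set $N\subseteq J$ of odd size $D$. Define
$$s=\Big|\sum_{j\in N}z_j\Big|,\qquad T=\sum_{j,k,l\in N\text{ distinct}}z_j^\top U_kz_l .$$
Nonnegativity gives $\sqrt D\le s\le D$.

**Proposition 4.** *There are absolute constants $t,c_1,C_1>0$ such that, for every system, all biases with $|b_j|\le t^2$ and every committee,*
$$\mathbb E\operatorname{sign}\sum_{j\in N}x_j\ \ge\ c_1\frac T{s^3}+\frac{c_1}D\sum_{j\in N}b_j^+-\frac{C_1}s\sum_{j\in N}b_j^-.$$

Here $b^+$ and $b^-$ are the positive and negative parts of $b$. The proof is in Appendix A. This value of $t$ is fixed throughout the main text.

## 4 Fitting a system to overlapping committees

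Let $(N_v)$ be a finite family of committees, each of size at most $L$, where $L\ge3$. Suppose voter $k$ belongs to $\Delta_k\le L$ of them. We need a single system that makes $T$ large for many committees. It must also be local, so that the magnetization concentrates.

Fix an auxiliary graph on $J$, of maximum degree at most $L^2$, in which any two members of a committee are adjacent. Distances refer to this graph.

A *field of range $\rho$* is a family of nonnegative unit vectors $z_j\in\mathbb R^J$, with $z_j$ supported within distance $\rho$ of $j$. A *matrix field of range $\rho$* is a family of nonnegative symmetric matrices $X_j$ with $\|X_j\|\le1$, supported within distance $\rho$ of $j$ in both indices. Write
$$a_v(z)=\sum_{j\in N_v}z_j,\qquad s_v(z)=|a_v(z)|.$$

### 4.1 Serving all committees of a voter

**Lemma 5.** *For every field $z$ of range $\rho$ there is a matrix field $X$ of range $\rho+1$ such that, whenever $|N_v|\ge3$ and $k\in N_v$,*
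$$\sum_{j,l\in N_v\setminus\{k\},\ j\ne l}z_j^\top X_kz_l\ge\frac{s_v(z)^2}{16\sqrt{\Delta_k}}.$$

*Proof.* Let $B_{vk}=\sum z_jz_l^\top$, summed over the pairs in the statement. Let $s_0=|a_v-z_k|$, so that $s_0\ge\sqrt2$ and $s_v\le2s_0$. All inner products $\langle z_j,z_l\rangle$ lie in $[0,1]$, so $\|\sum_{j\in N_v\setminus\{k\}}z_jz_j^\top\|\le s_0$. Therefore
$$\|B_{vk}\|\ge s_0^2-s_0\ge s_0^2/4\ge s_v^2/16.$$

Fix $k$, and let $B_k$ be the point of least norm in the convex hull of the matrices $B_{vk}/\|B_{vk}\|$. These are at most $\Delta_k$ unit matrices with nonnegative inner products, so $\|B_k\|^2\ge1/\Delta_k$. By minimality, each of them has inner product at least $\|B_k\|^2$ with $B_k$. Take $X_k=B_k/\|B_k\|$, or $X_k=0$ if $k$ lies in no committee of size at least three. ∎

### 4.2 The iteration

The matrices of Lemma 5 need not satisfy (2). We repair this by enlarging $z$, which changes the numbers $s_v$, and so we iterate.

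Let $I=\lceil\log_2L\rceil$, and start from a field $z^0=e$ of range $r$. For $i=0,\dots,I-1$:

1. Let $X^i$ be the matrix field of Lemma 5 for $z^i$, plus an optional *extra* matrix field of range $r+i+1$.
2. Let $\bar z_{j\alpha}$ be the Euclidean norm of row $\alpha$ of $X_j^i$.
3. Set
$$z_j^{i+1}=\frac{z_j^i+e_j+\bar z_j}{|z_j^i+e_j+\bar z_j|},\qquad U_j^{i+1}=X_j^i+z_j^{i+1}(z_j^{i+1})^\top.$$

Since $|\bar z_j|\le2$, the denominator is at most $4$. Hence $z_j^{i+1}$ dominates each of $z_j^i/4$, $e_j/4$ and $\bar z_j/4$. It follows that $(z^{i+1},U^{i+1})$ satisfies (2). Its range is $r+i+1$.

Write $s_v^i=s_v(z^i)$, and let $T_v^{i+1}$ be the value of $T$ for $N_v$ in this system. Lemma 5 gives
$$T_v^{i+1}\ge\frac{(s_v^i)^2}{256}\sum_{k\in N_v}\Delta_k^{-1/2}\qquad\text{if }|N_v|\ge3. \tag{4}$$

For weights $\omega_v\ge0$, put $W_i=\sum_v\omega_v/s_v^i$. Call step $i$ *stable for $\omega$* if $W_{i+1}\ge c_0W_i$, where $c_0=2^{-1200}$.

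**Lemma 6.** *For any weights, at most $I/400$ steps are unstable. At a stable step,*
$$\sum_v\omega_v\frac{(s_v^i)^2}{(s_v^{i+1})^3}\ge c_0^2\,W_{i+1}.$$

*Proof.* We may assume $\omega\ne0$. Since $s_v^{i+1}\ge s_v^i/4$, the numbers $\log_2(4W_i/W_{i+1})$ are nonnegative. Since $1\le s_v^i\le L$, their sum is at most $2I+\log_2L\le3I$. An unstable step contributes more than $1200$, which proves the first claim. By Hölder's inequality, the sum in the second claim is at least $W_{i+1}^3/W_i^2$. ∎

**Concentration.** Draw each $x_j$ in (3) using its own uniform random variable $\upsilon_j$. If the system has range $\rho\ge1$, then $x_j$ depends only on the independent triples $(g_\alpha,h_\alpha,\upsilon_\alpha)$ with $\alpha$ within distance $\rho$ of $j$. Each spin or committee outcome is thus independent of all but $L^{O(\rho)}$ others. A sum of at most $n$ of them therefore satisfies
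$$\operatorname{Var}\le nL^{O(\rho)}. \tag{5}$$

## 5 Majority reversal on sparse connected graphs

### 5.1 Proof of Theorem 1

**Removing hubs.** Let $L=K_1d^{3/2}$, where $K_1\ge8$ is an absolute constant chosen below, and let $H=\{v:D_v>L\}$. Since $\sum_vD_v\le2dn$, we have $|H|\le2n/(K_1\sqrt d)$.

For $v\notin H$, form $N_v$ from $N(v)$ by replacing each member of $H$ with a new voter that belongs to no other committee. Let $J$ consist of $V\setminus H$ and the new voters. In the auxiliary graph, join two voters when they share a committee.

Given spins on $J$, define a configuration $\mathbf x$ on $G$ by keeping the spins on $V\setminus H$ and putting $+1$ on $H$. By monotonicity,
$$F(\mathbf x)_v\ge S_v:=\operatorname{sign}\sum_{j\in N_v}x_j\qquad(v\notin H).$$

**Choosing the biases.** Call a node $j$ *cheap* if $D_j\le8d$ and $j$ is not adjacent to a leaf. At most $n/4$ nodes fail the first condition. At most $n/2$ fail the second, because each has a leaf of its own and no two leaves are adjacent in a connected graph with $n\ge3$. So at least $n/4$ nodes are cheap, and none of them lies in $H$.

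Let $\mu=\kappa/\sqrt d$ for a small absolute constant $\kappa\le t^2$. Give bias $-\mu$ to cheap nodes and $\mu/6$ to all other voters. Then
$$\mathbb E\,m(\mathbf x)\le-\frac\mu4+\frac34\cdot\frac\mu6+\frac{|H|}n=-\frac\mu8+\frac{|H|}n. \tag{6}$$

**Counting the gain.** Let $\omega_v$ be the number of cheap members of $N_v$. A committee of size one belongs to a leaf, so it has $\omega_v=0$. Run the iteration from the standard basis, which has range $0$, with no extra matrices. Choose a step $i$ that is stable for $\omega$, and use the system $(z^{i+1},U^{i+1})$.

Cheap nodes have $\Delta_k\le8d$. Proposition 4, (4) and Lemma 6 therefore give
$$\sum_{v\notin H}\mathbb ES_v\ge\Big(\frac{c_2}{\sqrt d}-C_1\mu\Big)W_{i+1}+\frac{c_1\mu}6\sum_{v\notin H}\Big(1-\frac{\omega_v}{D_v}\Big)$$
for an absolute $c_2>0$. Take $\kappa\le c_2/(2C_1)$. Since $W_{i+1}\ge\sum_v\omega_v/D_v$, the right side is at least $c_3(n-|H|)/\sqrt d$. Neither $\kappa$ nor $c_3$ depends on $K_1$.

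Choosing $K_1$ large now makes (6) at most $-\mu/10$. It also makes the expectation of
$$\frac1n\Big(\sum_{v\notin H}S_v-|H|\Big)\le m(F(\mathbf x))$$
at least $c_3/(2\sqrt d)$ on the left side. By (5), both $m(\mathbf x)$ and this left side have variance at most $L^{O(I)}/n=\exp(O(\log^2d))/n$. For $n\ge\exp(C\log^2d)$, Chebyshev's inequality yields an outcome satisfying both conclusions. ∎

### 5.2 The long run and optimality

For a $d$-regular graph, let $D\in\{d,d+1\}$ be the common size of the sets $N(v)$. Put
$$(Py)_v=\frac1D\sum_{j\in N(v)}y_j,\qquad \varepsilon=\frac{\lambda(G)+1}d.$$
Every vector $y$ with average $\bar y$ satisfies
$$\operatorname{avg}_v\big((Py)_v-\bar y\big)^2\le\varepsilon^2\operatorname{avg}_v(y_v-\bar y)^2. \tag{7}$$

**Lemma 7** (cf. [12, 17]). *On a regular graph, every configuration with $m(\mathbf x)\ge3\varepsilon$ reaches $+1$ consensus within $\log_2n$ steps.*

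*Proof.* Let $m=m(\mathbf x)$, and let $\beta=(1-m)/2$ be the fraction of negative nodes. A node that is negative after the update has $(P\mathbf x)_v<0$. By (7), the fraction of such nodes is at most $\varepsilon^2(1-m^2)/m^2\le4\beta/9$. In particular the magnetization does not decrease, and we can iterate. ∎

*Proof of Corollary 2.* Take $\mathbf x$ from Theorem 1. If $\mu(G)<c/\sqrt d$, then the trajectories of both $F(\mathbf x)$ and $-\mathbf x$ eventually have positive magnetization. This contradicts $F^p(-\mathbf x)=-F^p(\mathbf x)$.

By Friedman's theorem [5], a random $d$-regular graph has $\lambda(G)\le2\sqrt{d-1}+o(1)$ with probability tending to one. Then $\varepsilon\le3/\sqrt d$, and Lemma 7 applies. ∎

The configurations $\mathbf x$ and $F(\mathbf x)$ have opposite majorities and the same attractor. So no rule that reads only the attractor can recover the initial majority at margin $c/\sqrt d$ either.

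## 6 Minority takeover on expanders

A lead of order $1/\sqrt d$ can be far below the $3\varepsilon$ required by Lemma 7. We show that a lead can be created which either is of constant size or exceeds the local fluctuations of the next step.

Throughout this section, $G$ is as in Theorem 3. Since $\lambda(G)\ge1$, we have $\varepsilon\le2\varepsilon_0$. Since $n/D=\operatorname{tr}P^2\le1+n\varepsilon^2$ and $n\ge2D$,
$$1/D\le2\varepsilon^2. \tag{8}$$
We use Section 4 with $J=V$, $N_v=N(v)$ and $L=D$. The auxiliary graph joins nodes at distance at most two in $G$.

### 6.1 The scale of local fluctuations

For a field $e$, let $\tau(e)$ be the largest number such that $s_v(e)\ge\tau(e)D$ for at least $n/20$ nodes $v$. Let $\tau_r$ be the maximum of $\tau(e)$ over fields of range $r$. Then $D^{-1/2}\le\tau_r\le1$, so this sequence cannot double $I$ times in succession. Hence some $r\le I(I+1)$ satisfies
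$$\tau_{r+I+1}\le2\tau_r. \tag{9}$$
Fix this $r$, write $\tau=\tau_r$, and let $e$ be a field of range $r$ with $\tau(e)=\tau$.

All ranges below are $O(I^2)$. By the argument for (5), the magnetizations in the first two steps have variance at most $\exp(O(\log^3d))/n$. Under our assumption on $n$, their standard deviations are smaller than any prescribed constant multiple of $1/\sqrt d$.

### 6.2 A dichotomy

**Lemma 8.** *Let $K\ge1$, let $z\ge e/4$ be a field of range $\rho$, and put $\hat a_v=a_v(z)/s_v(z)$. Then one of the following holds.*

*(a) There is a matrix field $X$ of range $\rho+1$ such that at least $n/100$ nodes $v$ satisfy*
$$\beta_v(X):=\frac1D\sum_{k\in N(v)}\hat a_v^\top X_k\hat a_v\ge K\tau^2.$$

*(b) There are weights $\omega_v\in[0,1]$ such that the matrices $R_k=\frac1D\sum_{v\in N(k)}\omega_v\hat a_v\hat a_v^\top$ satisfy*
$$\operatorname{avg}_k\varrho_k\ge\frac{10^{-6}}K,\qquad\text{where }\varrho_k=\frac{\|R_k\|_{\rm op}}{\|R_k\|+D^{-1/2}}.$$

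*Proof.* Let $B=100K\tau^2$. We have $\min(\beta,B)=\min_{0\le\omega\le1}[\omega\beta+(1-\omega)B]$. Matrix fields of range $\rho+1$ form a compact convex set, so the minimax theorem gives
$$\max_X\operatorname{avg}_v\min(\beta_v(X),B)=\min_\omega\big[\operatorname{avg}_k\|R_k\|+B\operatorname{avg}_v(1-\omega_v)\big].$$
Here we used that, for fixed $\omega$, an optimal choice is $X_k=R_k/\|R_k\|$, or $0$ when $R_k=0$.

Suppose (a) fails. Then the left side is at most $2K\tau^2$. So some $\omega$ has $\operatorname{avg}\|R_k\|\le2K\tau^2$ and $\operatorname{avg}(1-\omega_v)\le1/50$.

Keeping only the diagonal terms in the expansion of $\|R_k\|^2$ gives $\|R_k\|\ge D^{-3/2}\sum_{v\in N(k)}\omega_v$. Averaging yields $0.98D^{-1/2}\le2K\tau^2$, and hence
$$\operatorname{avg}_k(\|R_k\|+D^{-1/2})\le5K\tau^2.$$

On the other hand,
$$\|R_k\|_{\rm op}^{1/2}\ge(z_k^\top R_kz_k)^{1/2}\ge\frac1D\sum_{v\in N(k)}\omega_v\langle\hat a_v,z_k\rangle.$$
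The average of the right side over $k$ is
$$\operatorname{avg}_v\frac{\omega_vs_v(z)}D\ge\Big(\frac1{20}-\frac1{50}\Big)\frac\tau4\ge\frac\tau{200}.$$
By Cauchy–Schwarz, $(\tau/200)^2\le5K\tau^2\operatorname{avg}_k\varrho_k$. This gives (b). ∎

In case (b), a single eigenvalue carries a constant share of many of the matrices $R_k$. The associated quadratic forms then have constant skewness, and Appendix B turns this into a constant lead.

**Lemma 9.** *Suppose (b) holds with $\rho=O(I^2)$. There are $\eta>0$, depending only on $K$, and a random configuration with*
$$\mathbb E\,m(\mathbf x)=-\eta^{10}/\sqrt D,\qquad \mathbb E\,m(F(\mathbf x))\ge\eta^{10}-C\varepsilon.$$
*Its restrictions to sets at distance more than $2\rho+2$ from each other are independent.*

### 6.3 Proof of Theorem 3

We choose a large absolute constant $K$ below, and then $\varepsilon_0$ small in terms of $K$. Run the iteration of Section 4 from $e$, applying Lemma 8 to $z^i$ at each step.

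Suppose (b) holds at some step. Lemma 9 and Chebyshev's inequality then give a configuration with $m(\mathbf x)\le-\eta^{10}/(2\sqrt D)$ and $m(F(\mathbf x))\ge\eta^{10}/4\ge3\varepsilon$. Lemma 7 finishes the proof in this case.

Otherwise, use the matrix field from (a) as the extra matrix field at every step.

**Choosing a step.** Call $v$ *good* at step $i$ if that step is stable for both weight vectors $\mathbf 1_{\{v\}}$ and $\mathbf 1_{N(v)}$. By Lemma 6, at some step $i$ all but $n/200$ nodes are good. Fix this step and write
$$z=z^{i+1},\quad U=U^{i+1},\quad s_v=s_v^{i+1},\quad T_v=T_v^{i+1}.$$
Let $S$ be the set of good nodes that satisfy the inequality in (a) at step $i$. Then $|S|\ge n/200$.

**A large gain on $S$.** Let $v\in S$. We have $s_v^i\ge c_0s_v$, so (4) gives $T_v\ge cs_v^2$. By (2), $z_j^\top U_ky\le5\langle z_j,z_k\rangle$ for every unit vector $y$. Each of the three kinds of triples $(j,k,l)$ with a repeated index therefore contributes at most $5s_v^2$ to the full sum. Consequently
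$$CT_v\ge\sum_{j,k,l\in N(v)}z_j^\top U_kz_l\ge\frac{(s_v^i)^2}{16}DK\tau^2+\frac{s_v^4}D.$$
The first term comes from the extra matrices. The second comes from the summands $z_kz_k^\top$, by Cauchy–Schwarz. Dividing by $s_v^3$ and applying the AM–GM inequality gives
$$T_v/s_v^3\ge c\sqrt K\,\tau\qquad(v\in S). \tag{10}$$

**Means at the second step.** Draw $\mathbf x$ from (3) with all biases equal to $-\kappa/\sqrt D$. For a good node $u$, (4) and Lemma 6 give
$$\sum_{v\in N(u)}\frac{T_v}{s_v^3}\ge c\sqrt D\sum_{v\in N(u)}\frac1{s_v}.$$
So for a small absolute $\kappa$, independent of $K$, Proposition 4 implies
$$\mathbb E\sum_{v\in N(u)}F(\mathbf x)_v\ge\frac{c_1}2\sum_{v\in N(u)}\frac{T_v}{s_v^3}.$$

Apply (7) to $\mathbf 1_S$. If $\varepsilon_0$ is small, all but $n/200$ nodes $u$ have $|N(u)\cap S|\ge D/400$. By (10), at least $0.99n$ nodes $u$ therefore satisfy
$$\mathbb E\sum_{v\in N(u)}F(\mathbf x)_v\ge c_4\sqrt K\,\tau D\ge20\tau D. \tag{11}$$
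Here $c_4$ does not depend on $K$, and the last inequality is our choice of $K$.

**Variances at the second step.** Reveal the triples $(g_\alpha,h_\alpha,\upsilon_\alpha)$ in a fixed order. Let $e'_{v\alpha}$ be the $L^2$ norm of the martingale increment of $F(\mathbf x)_v$ at $\alpha$. Then $|e'_v|\le1$, and $e'_v$ is supported within distance $r+I+1$ of $v$. Increase the entry $e'_{vv}$ until $|e'_v|=1$. This makes $e'$ a field of range $r+I+1$.

Orthogonality of increments and the triangle inequality give
$$\operatorname{Var}\sum_{v\in N(u)}F(\mathbf x)_v\le\sum_\alpha\Big(\sum_{v\in N(u)}e'_{v\alpha}\Big)^2=s_u(e')^2.$$
By (9), this is at most $(2\tau D)^2$ for all but $n/20$ nodes $u$.

Combining this with (11), at least $0.94n$ nodes satisfy $\mathbb P(F^2(\mathbf x)_u=-1)\le1/100$. Hence $\mathbb E\,m(F^2(\mathbf x))\ge0.86$. By Chebyshev's inequality, some outcome has $m(\mathbf x)\le-\kappa/(2\sqrt D)$ and $m(F^2(\mathbf x))\ge1/2\ge3\varepsilon$. Lemma 7 completes the proof. ∎

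## 7 Conclusion and future work

Rewiring cannot remove the vulnerability found in [7]. To protect a small margin $\mu$, a large connected network needs order $\mu^{-2}$ edges per node, and random regular graphs show that this many suffice. On large strong expanders, the expansion that protects a wide majority also carries a suitable minority to consensus.

Our constants are very small, and we have not tried to optimize them. Theorem 3 allows logarithmically many steps and requires large degree, so it does not establish the predictions of [7] for small $d$ or for a fixed number of steps. On general connected graphs, the long-run conclusion is that a majority can fail to keep a strict lead; we do not show that the minority ends strictly ahead.

It would be interesting to know whether random regular graphs minimize $\mu(G)$ to leading order in $d$, and whether the conditions on $n$ can be made polynomial in $d$.

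## A Proof of Proposition 4

In this appendix $t\le1/6$, and unnumbered constants do not depend on $t$. Put $\sigma=\sqrt D+ts$, so that $ts\le\sigma\le2s$.

Let $M(y)$ be the expected majority of independent spins with means $(y_j)_{j\in N}$, and define
$$f(u)=\mathbb E_hM(\xi+u).$$
We must bound $\mathbb Ef(w+b)$ from below. The polynomial $f$ is multilinear. It is odd because $\xi$ is symmetric, and it is nondecreasing in each coordinate on the cube $\mathcal C=[-1/4,1/4]^N$.

### A.1 Derivatives of the smoothed majority

For $Q\subseteq N$, let $\partial_Q$ differentiate once in each variable of $Q$.

**Lemma 10.** *Let $q=|Q|\in\{1,3\}$.*

*(i) On $\mathcal C$ we have $|\partial_Qf|\le C\sigma^{-q}$.*

*(ii) There is a number $\gamma_Q\in[c,C]$ with the following property. If a random vector $u\in\mathcal C$ satisfies $\mathbb E|u_j|=O(t)$ for all $j$ and $\mathbb E|\sum_{j\in N\setminus Q}u_j|=O(t\sigma)$, then*
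$$\big\|\sigma^q\partial_Qf(u)-(-1)^{(q-1)/2}\gamma_Q\big\|_{L^2}=O(t^{1/12}).$$

*Proof.* Every odd integer $k$ satisfies $\operatorname{sign}k=\frac2\pi\int_0^{\pi/2}\frac{\sin k\theta}{\sin\theta}\,d\theta$. Taking expectations and differentiating gives
$$\partial_Qf(u)=(-1)^{(q-1)/2}\,\frac2\pi\int_0^{\pi/2}\sin^{q-1}\theta\ \operatorname{Re}\mathbb E_h\Pi_\theta\,d\theta,\qquad \Pi_\theta=\prod_{j\in N\setminus Q}(\cos\theta+iy_j\sin\theta), \tag{12}$$
where $y=\xi+u$ and $|y_j|\le1/2$. In the rest of this proof, sums run over $N\setminus Q$. Put $a'=\sum z_j$ and $s'=|a'|$, so that $s-3\le s'\le s$.

*Decay.* We claim that, uniformly in $u\in\mathcal C$,
$$|\mathbb E_h\Pi_\theta|\le C(1+\theta\sigma)^{-4}. \tag{13}$$
Each factor of $\Pi_\theta$ has squared modulus at most $1-\frac34\sin^2\theta$, so $|\Pi_\theta|\le Ce^{-cD\theta^2}$. This proves (13) if $\sigma\le4\sqrt D$. It also does so if $\theta\ge\pi/4$, because $\sigma\le2D$.

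In the remaining case, $ts'\ge\sigma/2$. Write $h=\zeta a'/s'+h^\perp$, where $\zeta$ is a standard normal independent of $h^\perp$. Put
$$\pi_j=\langle z_j,a'\rangle/s'\in[0,1],\qquad\phi_j'=\phi'(t\langle z_j,h\rangle)>0,$$
and note that $\sum\pi_j=s'$. Then $\partial_\zeta\Pi_\theta=\Lambda\Pi_\theta$, where
$$\Lambda=\sum\frac{it\pi_j\phi_j'\tan\theta}{1+iy_j\tan\theta},\qquad\operatorname{Im}\Lambda\ge\frac45\,\theta t\sum\pi_j\phi_j'.$$
Since $|\phi^{(k)}|\le C\phi'$ for $1\le k\le5$, we have $|\partial_\zeta^k\Lambda|\le C|\Lambda|$ for $k\le4$.

Integrate by parts four times in $\zeta$, using $\Pi_\theta=\Lambda^{-1}\partial_\zeta\Pi_\theta$. The boundary terms vanish because $|\Lambda|^{-1}$ grows at most exponentially in $\zeta$. This gives
$$|\mathbb E_h\Pi_\theta|\le C\,\mathbb E\big[(1+|\zeta|)^4|\Lambda|^{-4}\big].$$
By Jensen's inequality,
$$\mathbb E|\Lambda|^{-8}\le C(\theta ts')^{-8}\sum\frac{\pi_j}{s'}\,\mathbb E(\phi_j')^{-8}\le C(\theta\sigma)^{-8}.$$
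Cauchy–Schwarz and $|\Pi_\theta|\le1$ now prove (13). Inserting (13) into (12) proves (i).

*Approximation.* We have $|\cos\theta+iy_j\sin\theta-e^{i\theta y_j}\cos\theta|\le C\theta^2|y_j|$, and both terms being compared have modulus at most one. Hence
$$\big|\Pi_\theta-e^{i\theta\sum y_j}\cos^{D-q}\theta\big|\le C\theta^2\sum|y_j|.$$
Under the hypotheses of (ii), the right side has expectation $O(t\theta^2\sigma^2)$.

The variable $\sum\xi_j-t\langle a',h\rangle$ is centered. By the Gaussian Poincaré inequality and the nonnegativity of the $z_j$, its variance is at most
$$t^2\,\mathbb E\Big|\sum(\phi'_j-1)z_j\Big|^2\le Ct^4s^2\le Ct^2\sigma^2.$$
So $\sum y_j$ is within $O(t\sigma)$ of $t\langle a',h\rangle$ in $L^1$. Writing $G_\theta=e^{-(\theta ts')^2/2}\cos^{D-q}\theta$, we obtain
$$\mathbb E_u|\mathbb E_h\Pi_\theta-G_\theta|\le Ct(1+\theta\sigma)^2.$$
Also $0\le G_\theta\le Ce^{-c\theta^2\sigma^2}$, and $G_\theta\ge c$ for $\theta\le1/\sigma$. Therefore
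$$\gamma_Q:=\frac2\pi\sigma^q\int_0^{\pi/2}G_\theta\sin^{q-1}\theta\,d\theta\in[c,C].$$
By (12) and (13), the $L^1$ norm of the difference in (ii) is at most
$$C\int_0^\infty\min\{t(1+r)^4,(1+r)^{-2}\}\,dr\le Ct^{1/6}.$$
The difference is bounded by (i), so its $L^2$ norm is $O(t^{1/12})$. ∎

### A.2 A third-order expansion

Let $\mathcal P_r$ be the Ornstein–Uhlenbeck semigroup in $g$. It contracts every $L^k$ norm and satisfies $\nabla\mathcal P_r=e^{-r}\mathcal P_r\nabla$. Put $\mathcal DA=\int_0^\infty e^{-r}\mathcal P_r\nabla A\,dr$. For smooth functions whose derivatives grow at most polynomially, the Gaussian covariance identity [14] states that
$$\operatorname{Cov}(A,B)=\mathbb E\langle\mathcal DA,\nabla B\rangle.$$

Define $\Gamma_{jk}=\langle\mathcal Dw_j,\nabla w_k\rangle$ and $\Gamma_{jkl}=\langle\mathcal D\Gamma_{jk},\nabla w_l\rangle$. Applying the identity twice gives, for every polynomial $H$,
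$$\mathbb E[w_jH(w)]=\sum_k\mathbb E\Gamma_{jk}\ \mathbb E\partial_kH(w)+\sum_{k,l}\mathbb E[\Gamma_{jkl}\,\partial_{kl}H(w)]. \tag{14}$$

For a random variable $X$ and a number $A$, write $X\approx A$ if $\|X-A\|_{L^k}\le C(k)\,t|A|$ for every finite $k$. This relation is preserved by products of two factors, by sums in which the numbers $A$ have a common sign, and by positive averages of the operators $\mathcal P_r$.

The second condition in (2) gives $\|(U_jg)_\alpha\|_{L^k}\le C(k)z_{j\alpha}$ and $\|U_j\|\le5$. Hence $\partial_\alpha Y_j\approx t^2z_{j\alpha}$ and $\|Y_j\|_{L^k}\le C(k)t^2$, so $\phi'(Y_j)\approx1$. Next,
$$\partial_{\alpha\beta}w_j=-2t^3\phi'(Y_j)U_{j\alpha\beta}+\phi''(Y_j)\,\partial_\alpha Y_j\,\partial_\beta Y_j.$$
By the first condition in (2), the last term has $L^k$ norm at most $C(k)t^4U_{j\alpha\beta}$. We conclude that
$$\partial_\alpha w_j\approx t^2z_{j\alpha},\qquad\partial_{\alpha\beta}w_j\approx-2t^3U_{j\alpha\beta}. \tag{15}$$

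It follows that $(\mathcal Dw_j)_\alpha\approx t^2z_{j\alpha}$ and $\partial_\beta(\mathcal Dw_j)_\alpha\approx-t^3U_{j\alpha\beta}$. All coefficients are nonnegative, so the product rule gives $\partial_\beta\Gamma_{jk}\approx-t^5(U_jz_k+2U_kz_j)_\beta$. Finally,
$$\Gamma_{jkl}\approx-t^7A_{jkl},\qquad A_{jkl}=z_k^\top U_jz_l+2z_j^\top U_kz_l. \tag{16}$$
The sum of $A_{jkl}$ over distinct $j,k,l\in N$ is $3T$.

By (15) and the Poincaré inequality, the sum of the $w_j$ over any subset of $N$ has $L^2$ norm at most $Ct^2s\le Ct\sigma$. Also $\mathbb E|w_j|\le Ct^2$. These bounds verify the hypotheses of Lemma 10(ii) in both applications below.

### A.3 Rotating $w$ into $-w$

Let $w'$ be an independent copy of $w$, with corresponding variables $\Gamma'_{jkl}$. Put $u_\psi=w\cos\psi+w'\sin\psi\in\mathcal C$. Differentiate $\mathbb Ef(u_\psi)$ and apply (14), once conditionally on $w'$ and once conditionally on $w$. The terms containing $\mathbb E\Gamma_{jk}$ cancel, leaving
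$$\frac d{d\psi}\mathbb Ef(u_\psi)=\sum_{j,k,l}\mathbb E\Big[\big(-\sin\psi\cos^2\psi\,\Gamma_{jkl}+\cos\psi\sin^2\psi\,\Gamma'_{jkl}\big)\,\partial_{jkl}f(u_\psi)\Big].$$
Only distinct triples contribute, because $f$ is multilinear. By (16) and Lemma 10,
$$\mathbb E[\Gamma_{jkl}\,\partial_{jkl}f(u_\psi)]=t^7\sigma^{-3}A_{jkl}\big(\gamma_{\{j,k,l\}}+O(t^{1/12})\big),$$
and the same holds for $\Gamma'_{jkl}$.

Integrate over $0\le\psi\le\pi$. The two trigonometric coefficients integrate to $-2/3$ and $0$. Since $f$ is odd, the left side integrates to $-2\,\mathbb Ef(w)$. For a sufficiently small absolute $t$, we obtain
$$\mathbb Ef(w)\ge c\,t^7T/\sigma^3. \tag{17}$$

### A.4 Adding the biases

Put $\tilde b=(s/D)b^+\le b^+$. Lemma 10(i) and monotonicity give
$$f(w+b)\ge f(w+\tilde b)-\frac C\sigma\sum_{j\in N}b_j^-.$$
Since $\sum_{j\in N}\tilde b_j\le t^2s\le t\sigma$, Lemma 10(ii) with $q=1$ applies along the segment from $w$ to $w+\tilde b$. For small $t$ it gives
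$$\mathbb Ef(w+\tilde b)\ge\mathbb Ef(w)+\frac{cs}{\sigma D}\sum_{j\in N}b_j^+.$$
Fix such a $t$. Combining these two inequalities with (17) and $ts\le\sigma\le2s$ proves Proposition 4. ∎

## B Proof of Lemma 9

Here unnumbered constants do not depend on $\eta$ or $K$.

**The configuration.** Let $g$ be a standard Gaussian vector, and let $\Xi$ be an independent matrix of independent standard Gaussians. Put
$$\zeta_v=\langle\hat a_v,g\rangle,\qquad\chi_v=\hat a_v^\top\Xi\hat a_v,\qquad Y_v=\eta\chi_v-\eta^3(\zeta_v^2-1).$$
The families $\zeta$ and $\chi$ are independent and consist of standard normals. Their correlations are $r_{vv'}=\langle\hat a_v,\hat a_{v'}\rangle$ and $r_{vv'}^2$, respectively.

Let $\tilde Y_v$ be $Y_v\mathbf 1\{|Y_v|\le1/8\}$ minus its expectation. Draw conditionally independent spins with means
$$y_v=\omega_v\tilde Y_v-\eta^{10}/\sqrt D.$$
For small $\eta$ these means lie in $[-1/2,1/2]$. The claims about $\mathbb E\,m(\mathbf x)$ and independence are immediate.

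**Replacing the spins by Gaussian noise.** Let $Z'$ be an independent standard normal, and put $\Psi(u)=\mathbb E\operatorname{sign}(u+Z')$. Let
$$\mathcal V_k=\sum_{v\in N(k)}(1-y_v^2)\in[3D/4,D].$$
The Berry–Esseen theorem gives
$$\mathbb E[F(\mathbf x)_k\mid y]=\Psi\Big(\mathcal V_k^{-1/2}\sum_{v\in N(k)}y_v\Big)+O(D^{-1/2}).$$
Since $u\Psi'(u)$ is bounded, replacing $\mathcal V_k$ by its mean costs at most $C|\mathcal V_k-\mathbb E\mathcal V_k|/D$.

Apply (7) to the vector $(y_v^2-\mathbb Ey_v^2)_v$. By locality and the size of $n$, the average of this vector has variance at most $1/D$. Using (8), both errors are therefore $O(\varepsilon)$ after taking expectations and averaging over $k$. Thus
$$\mathbb E\,m(F(\mathbf x))=\operatorname{avg}_k\mathbb E\operatorname{sign}\Big(\sum_{v\in N(k)}y_v+(\mathbb E\mathcal V_k)^{1/2}Z'\Big)+O(\varepsilon). \tag{18}$$

**Removing the truncation.** Put $\nu_k=D\|R_k\|$, so that $\nu_k^2=\sum_{v,v'\in N(k)}\omega_v\omega_{v'}r_{vv'}^2$. The argument of the sign in (18) equals
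$$\sigma_kZ-\eta^3Q_k-\mathcal E_k-\eta^{10}\sqrt D,$$
where
$$\sigma_k^2=\eta^2\nu_k^2+\mathbb E\mathcal V_k,\qquad Q_k=D(g^\top R_kg-\operatorname{tr}R_k),\qquad\mathcal E_k=\sum_{v\in N(k)}\omega_v(Y_v-\tilde Y_v),$$
and $Z$ is a standard normal independent of $Q_k$. Note that
$$\max(\eta\nu_k,\sqrt D/2)\le\sigma_k\le\nu_k+\sqrt D.$$

Since $\mathbb EY_v^{32}\le C\eta^{32}$, we have $\|Y_v-\tilde Y_v\|_{L^2}\le C\eta^{16}$. This difference is a centered function of $(\chi_v,\zeta_v)$ that is even in $\zeta_v$. Its Hermite expansion therefore bounds the covariance of the differences at $v$ and $v'$ by $C\eta^{32}r_{vv'}^2$. Hence
$$\|\mathcal E_k\|_{L^2}\le C\eta^{16}\nu_k\le C\eta^{15}\sigma_k.$$

Outside an event of probability $O(\eta^{10})$, we thus have $|\mathcal E_k|+\eta^{10}\sqrt D\le3\eta^{10}\sigma_k$. The variable $Z-\eta^3Q_k/\sigma_k$ has bounded density. Deleting the last two terms therefore changes the expected sign by $O(\eta^{10})$.

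**The skew.** What remains is $-\mathbb E\Psi(\eta^3Q_k/\sigma_k)$. We have
$$\Psi(u)=\sqrt{2/\pi}\,(u-u^3/6)+O(|u|^5).$$
Since $R_k$ is positive semidefinite,
$$\mathbb EQ_k=0,\qquad\mathbb EQ_k^3=8D^3\operatorname{tr}R_k^3\ge8D^3\|R_k\|_{\rm op}^3,\qquad\mathbb E|Q_k|^5\le C\nu_k^5.$$
The bounds on $\sigma_k$ now give
$$-\mathbb E\Psi(\eta^3Q_k/\sigma_k)\ge c\eta^9\varrho_k^3-C\eta^{10}.$$
By (18), Jensen's inequality and condition (b),
$$\mathbb E\,m(F(\mathbf x))\ge c\eta^9K^{-3}-C\eta^{10}-C\varepsilon.$$
Taking $\eta$ to be a small constant multiple of $K^{-3}$ proves the lemma. ∎
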